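# Delocalization sets the optimal rate of high-accuracy Hamiltonian learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order, how many shots are needed to learn a Hamiltonian from the noiseless evolution of a single state, when evolution times are unrestricted and copies can be measured jointly. Fix a finite-dimensional linear family, and a finite union of closed balls of couplings avoiding an exceptional null set. The optimal error on the energy gaps after $N$ shots is $e^{-(\Gamma+o(1))N}$, where $\Gamma$ is the least favourable value of an explicit entropic formula. The same law holds for the couplings whenever the spectrum locally determines them. Ancillas and gates between calls to the evolution cannot improve on the rate per call of the best freely evolving state. For qubit families that contain the Ising interactions of a connected graph and have at most one third as many spectral parameters as levels, the rate of every sufficiently delocalized pure state is its relative entropy of coherence per parameter. For example, all $3n$ couplings of a generic Ising ring with $n\geq6$ qubits cost $(3+o(1))\log_2(1/\varepsilon)$ shots. All results concern the limit of small error $\varepsilon$ at fixed system size.

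## 1. Introduction

Quantum processors and simulators are operated on the basis of Hamiltonian models whose couplings have to be inferred from experiments. This task is called Hamiltonian learning. In its simplest form, one prepares a state, lets it evolve and measures it. A natural figure of merit is then the accuracy reached with a given number of such shots.

Rattacaso, Passarelli and Lucignano [1] proposed that this accuracy is governed by the delocalization of the initial state in the energy eigenbasis. They bounded the error of a tomographic estimator through a Total Quantum Covariance Matrix (TQCM), and related this matrix to the inverse participation ratio (IPR). They argued that equal-weight superpositions of eigenstates are optimal and that mixed states are less useful. In their simulations the error falls exponentially during a transient and then saturates. Their analysis concerns one estimator, so it leaves open how much delocalization is worth to the best possible one.

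Exponential convergence in the number of shots is familiar for a single frequency [2, 3, 4, 5] and has been observed in Bayesian learning of many couplings [6]. Rigorous many-body algorithms use about $\varepsilon^{-2}$ short evolutions [7, 8], or reach total evolution time about $1/\varepsilon$, the Heisenberg limit, by adding gates or fields [9, 10, 11, 12]. Dutkiewicz, O'Brien and Schuster [10] need only $O(\log(1/\varepsilon))$ experiments when every coupling can be controlled. They also show that, without control, changes of the couplings that preserve the spectrum cost $\Omega(\varepsilon^{-2})$; see also [13]. On the information-theoretic side, Hall and Wiseman [14] bounded the error on a single shift parameter by the entropy that the probe gains under dephasing, and Ref. [15] relates coherence to information gain in Bayesian metrology. To our knowledge, the optimal rate of exponential convergence was known only in special cases, such as phase estimation with a balanced qubit.

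In this paper we find this rate for every finite-dimensional linear family and every initial state, pure or mixed, at generic couplings (Theorem 1). Whenever it is positive, it can be approached with total evolution time $O(1/\varepsilon)$. We then show that the best initial state is as good as the best quantum algorithm, if cost is the number of calls to the evolution with classically chosen durations (Theorem 2).

For a broad class of interacting qubit families and sufficiently delocalized states (Theorem 3), the law takes the form

$$
\varepsilon=\exp\Big[-N\,\frac{S(\bar\rho)-S(\rho)+o(1)}{q}\Big].
$$

Here $\bar\rho$ is the time-averaged state and $q$ is the number of parameters on which the spectrum depends. For these families, the optimal states are exactly the superpositions proposed in [1]. On $n$ qubits they deliver $n$ bits per shot, while single-copy measurements scheduled in advance deliver at most one (Proposition 4).

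We assume noiseless evolution and allow joint measurements. The system is fixed as $\varepsilon\to0$, and we do not bound how the lower-order terms or the gate count grow with its size.

## 2. The optimal learning rate

Let $H(h)=\sum_{i=1}^l h_iL_i$, where the $L_i$ are known, linearly independent, traceless Hermitian operators on $\mathbb C^d$. Logarithms are natural, $S$ is the von Neumann or Shannon entropy, and $|\cdot|$ is the maximum norm on vectors. The letter $A$ denotes constants that may change from line to line. They do not depend on the accuracy, the times or the number of shots.

Let $m$ be the largest number of distinct eigenvalues in the family. Outside a proper algebraic set,

$$
H(h)=\sum_{\alpha=1}^m E_\alpha(h)P_\alpha(h),\qquad E_1<\dots<E_m,
$$

with analytic levels and projectors. We call $e_\alpha=E_\alpha-E_1$ the *gaps*.

For a partition $\pi$ of the levels into blocks, write $\alpha\sim\beta$ when two levels share a block. Let $r_\pi(h)$ be the rank of the Jacobian of the differences $(E_\alpha-E_\beta)_{\alpha\sim\beta}$. We call $h$ *regular* if $H(h)$ has $m$ levels and every $r_\pi$ is constant near $h$. By analyticity, regular points form an open set of full measure.

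Let $q\geq1$ be the rank for the partition with one block. It is the same at all regular points, because it is the generic rank of the polynomial map $h\mapsto(\operatorname{Tr}H(h)^j)_{j\leq m}$. The family is *rigid* if $q=l$, so that the gaps locally determine the couplings. The number

$$
k_\pi=q-r_\pi
$$

counts the spectral directions that move the blocks relative to each other while preserving all differences inside blocks.

Let $\Delta_\pi$ be the map that erases the matrix elements between different blocks. We define

$$
C_\pi(\rho)=S(\Delta_\pi\rho)-S(\rho),\qquad
\Gamma(\rho,h)=\min_{\pi:\,k_\pi>0}\frac{C_\pi(\rho)}{k_\pi}. \tag{1}
$$

The function $\Gamma$ is continuous in $\rho$ and in regular $h$. The partition into singletons has $k_\pi=q$, and its numerator is the relative entropy of coherence $C(\rho)=S(\bar\rho)-S(\rho)$ [16]. The minimum in (1) is analogous to the constraints on a multiple-access channel [17]: every group of parameters needs enough coherence to carry its digits.

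In each shot, the learner chooses $t\geq0$ and receives $\rho(t)=e^{-iHt}\rho e^{iHt}$. It may store copies and apply arbitrary quantum instruments with finitely many outcomes. Each time is a classical function of the earlier outcomes. The learner knows that $\rho$ lies in a compact set $\Sigma$, possibly a single state, and that $h$ lies in a set $K$. Throughout, $K$ is a finite union of closed balls of positive radius consisting of regular points.

Fix $\delta\in(0,1)$. Let $N(\varepsilon)$ be the least number of shots that gives all gaps to accuracy $\varepsilon$, with probability at least $1-\delta$, for every $(\rho,h)\in\Sigma\times K$. Shots and total evolution time are counted in the worst case.

**Theorem 1.** *Let $\Gamma_0=\min_{\Sigma\times K}\Gamma$. Then*

$$
\lim_{\varepsilon\to0}\frac{\log(1/\varepsilon)}{N(\varepsilon)}=\Gamma_0. \tag{2}
$$

*Moreover:*

*(a) For every $0<\gamma<\Gamma_0$ there is a protocol with $(1+o(1))\gamma^{-1}\log(1/\varepsilon)$ shots and total evolution time $O(1/\varepsilon)$. It measures $O(\log\log(1/\varepsilon))$ copies at a time.*

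*(b) If $\delta<1/2$ and $\Gamma(\rho,h)=0$ for some $\rho\in\Sigma$ and some interior point $h$ of $K$, then the number of shots and the total time are both $\Omega(\varepsilon^{-2})$.*

*For a rigid family, all these statements also hold for learning the couplings.*

The proofs use local coordinates. Near a regular point $h_0$, the constant rank theorem gives coordinates $(\theta,\xi)\in\mathbb R^q\times\mathbb R^{l-q}$, where $\theta$ lists $q$ level differences and all gaps depend on $\theta$ alone. Errors in $\theta$ and in the gaps are comparable up to constants. So are errors in $h$ if the family is rigid. It therefore suffices to study the estimation of $\theta$.

For a given $\pi$ we can choose $\theta=(\theta',\theta'')\in\mathbb R^{k_\pi}\times\mathbb R^{r_\pi}$, so that differences inside blocks depend only on $\theta''$.

Write $P_\alpha=P_\alpha(h_0)$ and $U_\theta(t)=\sum_\alpha e^{-ie_\alpha(\theta)t}P_\alpha$. Comparing spectral decompositions gives

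$$
\big\|e^{iE_1(h)t}e^{-iH(h)t}-U_\theta(t)\big\|\leq A|h-h_0|\qquad\text{for all }t. \tag{3}
$$

Thus the error made by freezing the eigenvectors does not grow with time.

## 3. Learning algorithm

The algorithm repeatedly magnifies the remaining uncertainty and reads a block of new digits. Each step relies on the following lemma, proved in Appendix A.

**Lemma 1.** *Fix orthogonal projectors $P_1,\dots,P_m$ summing to the identity, vectors $g^0_\alpha\in\mathbb R^q$, and numbers $0<\gamma<\gamma'$. Put $k_\pi=q-\dim\operatorname{span}\{g^0_\alpha-g^0_\beta:\alpha\sim\beta\}$. There are $c>0$, an integer $M_0$ and a neighbourhood of $g^0$ with the following property.*

*Let $g$ lie in this neighbourhood, let $M\geq M_0$, and let $\sigma$ be any state with $C_\pi(\sigma)\geq\gamma'k_\pi$ for all $\pi$. Put $u(x)=\sum_\alpha e^{-ig_\alpha\cdot x}P_\alpha$. Then there are $s_1,\dots,s_M\in[0,e^{\gamma'M}]$ and a measurement on*

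$$
\bigotimes_{j=1}^M u(s_jx)\,\sigma\,u(s_jx)^\dagger
$$

*that, for every $x\in[-1,1]^q$, returns $\hat x$ with $|\hat x-x|\leq e^{-\gamma M}$ with probability at least $1-e^{-cM}$.*

We now prove Theorem 1(a). We first construct a protocol for a neighbourhood of a given pair $(\rho_0,h_0)\in\Sigma\times K$.

**One round.** Choose $\gamma<\gamma'<\Gamma_0$ and apply Lemma 1 with $g^0_\alpha=\nabla e_\alpha(\theta_0)$. Enlarge $M_0$ so that $\gamma M_0\geq1$ and $4e^{-cM_0/2}\leq\delta/2$. Since $c$ does not depend on $\sigma$, we can next choose $0<\lambda\leq c/2$ so small that

$$
\sigma=\frac{\rho_0+\lambda I/d}{1+\lambda}
$$

satisfies the hypothesis of the lemma. Every state $\rho'$ with $\|\rho'-\rho_0\|\leq\lambda/d$ then obeys $\rho'\leq(1+\lambda)\sigma$.

Suppose we hold an estimate $\hat\theta$ near $\theta_0$, with $\theta=\hat\theta+Rx$ and $|x|\leq1$. Take $g_\alpha=\nabla e_\alpha(\hat\theta)$ and run $M$ shots with times $t_j=s_j/R$. Apply the known unitary $U_{\hat\theta}(t_j)^\dagger$ to the $j$th copy. Taylor's formula gives

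$$
t_j\big[e_\alpha(\theta)-e_\alpha(\hat\theta)\big]=s_j\,g_\alpha\cdot x+O(s_jR).
$$

By (3), this copy is in a state $u(s_jx)\rho'_ju(s_jx)^\dagger$ with

$$
\|\rho'_j-\rho_0\|\leq\|\rho-\rho_0\|+A|h-h_0|+ARe^{\gamma'M}. \tag{4}
$$

If the right side is at most $\lambda/d$, the joint state is bounded above by $(1+\lambda)^M$ times the state in Lemma 1. The measurement then fails with probability at most $e^{-cM/2}$. We replace $\hat\theta$ by $\hat\theta+R\hat x$ and $R$ by $Re^{-\gamma M}$.

**The sequence of rounds.** Start with $\hat\theta=\theta_0$ and a small radius $R_0$. Let $y=\log(R_0/R)$ measure the progress. Accuracy $\varepsilon$ is reached once $y\geq Y$, where $Y=\log(1/\varepsilon)+O(1)$. While $y<Y$, use

$$
M=M_0+\Big\lceil\frac4c\log\big(1+\min\{y,Y-y\}\big)\Big\rceil .
$$

Each round increases $y$ by $\gamma M\geq1$. Four estimates follow.

1. We have $Re^{\gamma'M}\leq AR_0e^{-y}(1+y)^{4\gamma'/c}\leq AR_0$, with $A$ independent of $R_0$. Choose $R_0$, and then the neighbourhood of $(\rho_0,h_0)$, small enough that $|\theta-\theta_0|\leq R_0$ and (4) is always at most $\lambda/d$. Until a round fails, $|\hat\theta-\theta_0|\leq2R_0$, so Lemma 1 applies for small $R_0$. We abort if this inequality is violated.

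2. The total failure probability is at most $2e^{-cM_0/2}\sum_{j\geq1}j^{-2}\leq\delta/2$.

3. Every block has $O(\log Y)$ copies, and the number of shots is $Y/\gamma+O(\log Y)$.

4. With $v=Y-y$, a round takes time at most $Me^{\gamma'M}/R\leq A\varepsilon^{-1}e^{-v}(1+v)^{1+4\gamma'/c}$. The sum over rounds is $O(1/\varepsilon)$.

**The initial estimate.** Finitely many of these neighbourhoods cover $\Sigma\times K$. To select one that contains $(\rho,h)$, it suffices to estimate this pair to a fixed accuracy.

The trajectory on $0\leq t\leq1$ determines the pair. Indeed, it gives $\rho$ at $t=0$. Suppose that $h$ and $h+z$ generate the same trajectory. By analyticity, $[H(z),\rho(t)]=0$ for all $t$, which in the language of [1] puts $z$ in the kernel of the TQCM. Every $h+sz$ then generates this trajectory too. For small $s$, it follows that $\rho$ commutes with the time average of $H(z)$ under $H(h+sz)$, namely

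$$
\sum_\alpha(\partial_zE_\alpha)(h+sz)\,P_\alpha(h+sz).
$$

Partition the levels by the value of $\partial_zE_\alpha$. This partition has $C_\pi=0$. Since $\Gamma(\rho,h+sz)>0$ for small $s$, it must have $k_\pi=0$. The gradients of the differences inside blocks thus span those of all the gaps, and they are orthogonal to $z$. Hence all gaps are constant in $s$. By tracelessness, so is $\operatorname{Tr}H(h+sz)^2$, which forces $z=0$.

By compactness, pairs at distance at least a fixed constant are uniformly separated by their states at finitely many times. Tomography at these times selects a neighbourhood, with failure probability at most $\delta/2$ and a cost independent of $\varepsilon$. This proves Theorem 1(a). ∎

## 4. Lower bounds on the uncertainty

Put $\Lambda=\log(1/\varepsilon)$. For protocols with $N=O(\Lambda)$, we fix $\xi$ and restrict $\theta$ to distance $O(\Lambda^{-2})$ from $\theta_0$. By (3), replacing every evolution with $U_\theta(t)$ then changes the success probability by $O(N\Lambda^{-2})=o(1)$. We call this the *frozen model*.

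### 4.1 A given initial state

To finish the proof of (2), suppose that $N\leq\Lambda/\gamma$ with $\gamma>\Gamma_0$ along a sequence $\varepsilon\to0$. By continuity, there are $\rho\in\Sigma$, an interior point $h_0$ of $K$ and a partition $\pi$ with $k=k_\pi>0$ and $C_\pi(\rho)<\gamma k$.

For $\kappa>1$, the sandwiched Rényi divergence is $D_\kappa=(\kappa-1)^{-1}\log Q_\kappa$, where

$$
Q_\kappa(\rho\|\sigma)=\operatorname{Tr}\big(\sigma^{\frac{1-\kappa}{2\kappa}}\rho\,\sigma^{\frac{1-\kappa}{2\kappa}}\big)^\kappa .
$$

It does not increase under channels and tends to the relative entropy as $\kappa\to1$ [18]. Also, $Q_\kappa$ is additive over direct sums and multiplicative over tensor products. The relative entropy of $\rho$ to $\Delta_\pi\rho$ is $C_\pi(\rho)$. We can therefore fix $\kappa>1$ with $\tilde C:=D_\kappa(\rho\|\Delta_\pi\rho)<\gamma k$.

Work in the frozen model on the slice $\theta''=\theta''_0$. There $U_\theta(t)=U_{\theta_0}(t)W$, where $W$ multiplies each block by a phase. Consider a reference experiment in which each shot returns $U_{\theta_0}(t)(\Delta_\pi\rho)U_{\theta_0}(t)^\dagger$. Its output distribution $\mathsf Q$ does not depend on $\theta$.

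Since $W$ commutes with $\Delta_\pi\rho$, the true and reference states of a shot are jointly unitarily equivalent to $(\rho,\Delta_\pi\rho)$, for every $t$. The time is classical, so each shot multiplies $Q_\kappa$ between the two experiments by $e^{(\kappa-1)\tilde C}$, as in [19]. The operations of the learner cannot increase it. The true output distribution $\mathsf P_\theta$ therefore satisfies $D_\kappa(\mathsf P_\theta\|\mathsf Q)\leq N\tilde C$.

The slice contains $J\geq A^{-1}(\Lambda^2\varepsilon)^{-k}$ points with disjoint sets of correct answers. For one of these points, the set has $\mathsf Q$-probability at most $1/J$. Data processing onto this event gives

$$
\mathsf P_\theta(\text{success})\leq\big(e^{N\tilde C}/J\big)^{(\kappa-1)/\kappa}\longrightarrow0 .
$$

This proves (2) for every $\delta<1$.

Part (b) extends the obstruction of [10] to a prescribed state. If $C_\pi(\rho)=0$ and $k_\pi>0$, then $W$ commutes with $\rho$ itself. Take $h_0$ and a second point of the slice at distance $O(\varepsilon)$, with disjoint sets of correct answers.

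The fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ satisfies $F(U\rho U^\dagger,U'\rho U'^\dagger)\geq1-\|U-U'\|^2/2$. Use (3) for $t\geq1$ and Duhamel's formula for $t\leq1$. The two states of a shot then have fidelity at least $\exp(-A\varepsilon^2\min\{1,t\})$.

Let $\omega_{\mathbf t}$ and $\omega'_{\mathbf t}$ be the learner's unnormalized states when the list of times used so far is $\mathbf t$. By multiplicativity and monotonicity of the fidelity, the quantity

$$
\sum_{\mathbf t}e^{A\varepsilon^2\sum_j\min\{1,t_j\}}\,F(\omega_{\mathbf t},\omega'_{\mathbf t})
$$

starts at one and never decreases. With total time at most $T$, the outputs thus have fidelity at least $e^{-A\varepsilon^2\min\{N,T\}}$. Success requires fidelity at most $2\sqrt{\delta(1-\delta)}<1$. This completes the proof of Theorem 1. ∎

Moving $\xi$ at fixed $\theta$ in the last argument recovers the bound of [10]: the couplings of a non-rigid family cost $\Omega(\varepsilon^{-2})$.

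### 4.2 Arbitrary quantum algorithms

Now let an algorithm choose its inputs, use ancillas, and apply arbitrary instruments between $N$ calls to $e^{-iHt}$. The durations are classical and adaptive, and no control field acts during a call. Let $N_*(\varepsilon)$ be the least number of calls that solves the learning problem on $K$.

For a probability distribution $p$ on the levels, let $p_\pi$ be the induced distribution on the blocks. A pure state with level populations $p$ has $C_\pi=S(p_\pi)$. The best rate of a pure state is therefore

$$
\Gamma_*(h)=\max_p\ \min_{\pi:\,k_\pi>0}\frac{S(p_\pi)}{k_\pi}>0. \tag{5}
$$

**Theorem 2.** *For learning the gaps, or the couplings of a rigid family,*

$$
\lim_{\varepsilon\to0}\frac{\log(1/\varepsilon)}{N_*(\varepsilon)}=\min_K\Gamma_* .
$$

*Every smaller rate is achieved by a fixed number of preliminary calls, followed by free evolutions of one pure state.*

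*Proof.* Process tomography at a short time locates $h$ in a ball of any fixed radius. Choose a state that is optimal at its centre. Theorem 1 and the continuity of $\Gamma$ give the achievability statement.

For the converse we refine the dimension counting of [20] by keeping track of level populations. Let $h_0$ be an interior point of $K$, and suppose $N\leq\Lambda/\gamma$ with $\gamma>\Gamma_*(h_0)$. In the frozen model, draw $\theta$ uniformly from a cube of side $\Lambda^{-2}$ around $\theta_0$.

Purify the input and refine all instruments into single Kraus operators. A string $o$ of outcomes fixes the times and the answer. Its unnormalized final vector is

$$
v_o(\theta)=\sum_{\alpha_1,\dots,\alpha_N}e^{-i\sum_je_{\alpha_j}(\theta)t_j}\,v_{o,\boldsymbol\alpha},
$$

where $v_{o,\boldsymbol\alpha}$ is obtained by putting $P_{\alpha_j}$ in place of call $j$. Group the terms by the empirical distribution $p$ of $\boldsymbol\alpha$. There are at most $(N+1)^m$ groups, so

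$$
\|v_o\|^2\leq(N+1)^m\sum_p\|v_{o,p}\|^2 .
$$

For each $p$, Eq. (5) provides a partition $\pi$ with $k_\pi>0$ and $S(p_\pi)\leq k_\pi\Gamma_*(h_0)$. Split $v_{o,p}$ further according to the sequence $\mathbf b$ of blocks visited. Every such sequence has empirical distribution $p_\pi$, so there are at most $e^{NS(p_\pi)}$ of them. Hence

$$
\|v_{o,p}\|^2\leq e^{NS(p_\pi)}w_p(o),\qquad w_p(o)=\sum_{\mathbf b}\|v_{o,p,\mathbf b}\|^2 .
$$

The weights $w_p(o)$ have two properties. First, they depend only on $\theta''$, since changing $\theta'$ multiplies each $v_{o,p,\mathbf b}$ by a phase. Second, $\sum_ow_p(o)\leq1$. To see this, modify each call so that it also measures the block and coherently increments a counter for the level, and read the counters at the end. Then $w_p(o)$ is the probability of obtaining $(o,p)$.

At fixed $\theta''$, a given answer is correct on a set of $\theta'$ of volume $O(\varepsilon^{k_\pi})$. Integrate first over $\theta'$ and then sum over $o$. The finitely many changes of coordinates cost only constants, so the average success probability is at most

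$$
A(N+1)^{2m}\max_{1\leq k\leq q}\big(e^{N\Gamma_*(h_0)}\Lambda^2\varepsilon\big)^k\longrightarrow0 .
$$

The function $\Gamma_*$ is locally constant, so its minimum on $K$ is attained at an interior point. ∎

## 5. Rate and inverse participation ratio

We now evaluate (1) for interacting qubits. We say that a family on $n\geq4$ qubits is *of Ising type* if $d=2^n\geq3q$ and the span of the $L_i$ contains all $X_i$, all $Z_i$, and the terms $Z_iZ_j$ on the edges of a connected graph. Any further terms are allowed. In particular, the family of all two-body Hamiltonians on a connected graph is of Ising type for large $n$.

**Lemma 2.** *At a regular point of a family of Ising type, the spectrum is simple and $q\geq n$. Any $q+1$ of the gradients $\nabla E_\alpha$ are affinely independent. If $r_\pi<q$, then at most $2r_\pi$ levels belong to blocks with more than one element.*

The proof is in Appendix B. Write $p_\alpha=\operatorname{Tr}P_\alpha\rho$ and $\mathrm{IPR}=\sum_\alpha p_\alpha^2$.

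**Theorem 3.** *Let $h$ be a regular point of a family of Ising type. If $C(\rho)\geq2q\log(2q)\max_\alpha p_\alpha$, then*

$$
\Gamma(\rho,h)=\frac{S(\bar\rho)-S(\rho)}{q}. \tag{6}
$$

*In particular:*

*(a) Every pure state with $\mathrm{IPR}\leq[2q\log(2q)]^{-2}$ obeys (6) and has $\Gamma\geq q^{-1}\log(1/\mathrm{IPR})$.*

*(b) The optimal rate is $\Gamma_*=q^{-1}\log d$. The states that attain it are exactly $d^{-1/2}\sum_\alpha e^{i\phi_\alpha}|\alpha\rangle$.*

*Proof.* The singleton partition gives $\Gamma\leq C/q$ for every state. Let $\pi$ be any partition with $k_\pi>0$. We have $S(\bar\rho)=S(p)$ and $S(\Delta_\pi\rho)\geq S(p_\pi)$. So $C-C_\pi$ is at most the conditional entropy of the level given its block. By Lemma 2,

$$
C-C_\pi\leq2r_\pi\log(2q)\max_\alpha p_\alpha\leq\frac{r_\pi}{q}\,C .
$$

Hence $C_\pi\geq k_\pi C/q$, which proves (6).

For (a), use $\max_\alpha p_\alpha\leq\sqrt{\mathrm{IPR}}$ and $C=S(p)\geq\log(1/\mathrm{IPR})\geq1$. For (b), note that $C\leq\log d$, with equality only for pure states with uniform populations. These states satisfy the hypothesis because $d\geq2q$. ∎

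Equation (6) gives the exact cost of mixedness anticipated in [1]: at fixed populations, and within its hypothesis, entropy $S(\rho)$ lowers the rate by $S(\rho)/q$. The full benefit of delocalization is, however, unavailable to a tomography schedule fixed in advance.

**Proposition 4.** *Consider a family of Ising type and any initial state. A protocol that measures each copy separately, with all times and measurements fixed in advance, needs*

$$
N\geq(1-\delta-o(1))\,q\log_2(1/\varepsilon).
$$

The proof is in Appendix C. The optimal protocol uses $(q/n+o(1))\log_2(1/\varepsilon)$ shots. It therefore saves a factor of at least $(1-\delta)n$ asymptotically.

## 6. Examples

### 6.1 Cross-resonance gate

The seven-parameter family studied in [1] can be written as

$$
H=|0\rangle\langle0|\otimes(wI+\vec u\cdot\vec\sigma)+|1\rangle\langle1|\otimes(-wI+\vec v\cdot\vec\sigma).
$$

Its levels are $w\pm\|\vec u\|_2$ and $-w\pm\|\vec v\|_2$. Thus $q=3$, and $k_\pi$ is the number of blocks minus one. An equal-weight superposition gives the following values.

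| Block sizes | $k_\pi$ | $C_\pi$ (bits) | $C_\pi/k_\pi$ (bits) |
|---|---|---|---|
| 1, 1, 1, 1 | 3 | 2 | 2/3 |
| 2, 1, 1 | 2 | 3/2 | 3/4 |
| 3, 1 | 1 | 0.811… | 0.811… |
| 2, 2 | 1 | 1 | 1 |

Hence $\Gamma=\Gamma_*=\frac23\log2$, and the optimal error on the gaps is $2^{-(2/3+o(1))N}$. The family is not rigid, so learning all seven couplings from free evolution takes $\Omega(\varepsilon^{-2})$ shots. The exponential decay observed in [1] must therefore end for the couplings, while for the gaps it can be sustained indefinitely.

### 6.2 Ising lattices

Consider

$$
H=\sum_i(a_iX_i+b_iZ_i)+\sum_{\langle ij\rangle}J_{ij}Z_iZ_j \tag{7}
$$

on a periodic cubic lattice of dimension $D$, with sides at least four and $n\geq6$ sites. There are $l=(D+2)n$ unknown couplings, and $2^n\geq3l$. Appendix B shows that the family is rigid. On any set $K$ as in Section 2, Theorems 2 and 3 give

$$
N_*(\varepsilon)=(D+2+o(1))\log_2(1/\varepsilon).
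$$

On a ring, three more shots asymptotically yield one more binary digit of all $3n$ couplings, whatever the value of $n$.

### 6.3 Random product states

Fix a regular point of a family of Ising type. Let $\psi$ be a product of independent Haar-random qubit states. Then $\mathbb E\,(|\psi\rangle\langle\psi|)^{\otimes2}\leq3^{-n}I$, so $\mathbb E\,\mathrm{IPR}\leq(2/3)^n$. By Markov's inequality, $\mathrm{IPR}\leq2^{-n/2}$ except with probability at most $(2\sqrt2/3)^n$. If $q$ is polynomial in $n$ and $n$ is large, Theorem 3(a) then gives $\Gamma\geq\Gamma_*/2$. An unentangled initial state thus typically reaches at least half the optimal rate.

## 7. Conclusions and outlook

Equation (1) gives delocalization an exact operational meaning. At generic couplings and high accuracy, it is the optimal number of digits per shot that the evolution of a state reveals about each spectral parameter. Its maximum over states is also the optimal rate per call for algorithms with ancillas and intermediate gates.

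The accuracy at which this regime begins depends on the level spacings and on the conditioning of the level gradients. We have not estimated it for large systems. Under eigenstate thermalization, Ref. [10] indicates that Heisenberg scaling for extensively many couplings sets in only at times exponential in the system size.

Our joint measurement is obtained by an existence argument, and finding an efficient circuit for it is open. Another open question is the rate of adaptive single-copy measurements, which Proposition 4 does not cover. Finally, decoherence limits the useful evolution times, and it would be valuable to know how much of the rate survives up to that limit.

## Appendix A. Details of the block measurement

We prove Lemma 1 by choosing the times at random and showing that a Gram matrix is nearly block diagonal. For mixed states, the typical projectors of different partitions need not commute. We therefore split the matrix into pieces and use one partition for each piece, adapting the decomposition technique of [21]. All constants below are uniform in $\sigma$ and in $g$ near $g^0$, and $M$ is large.

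Let $\nu=(\gamma'-\gamma)/(3q+3)$ and set

$$
b=e^{-\gamma M},\qquad w=e^{-(\gamma+\nu)M},\qquad T=e^{(\gamma+2\nu)M},\qquad a=e^{-(\gamma+3\nu)M}.
$$

Draw the $s_j$ independently and uniformly from $[0,T]$, and put $\mathbf U_x=\bigotimes_ju(s_jx)$.

Tile $\mathbb R^q$ with cubes of side $b$. Let $\Omega$ consist of the points of $a\mathbb Z^q\cap[-2,2]^q$ at distance more than $A_0w$ from the boundary of their cube. The constant $A_0$ is chosen in Step 2. The omitted fraction of points is $O(w/b)$.

**Step 1: reduction to a Gram matrix.** For an operator $B$ on the $M$ copies, define

$$
V_B=|\Omega|^{-1/2}\sum_{x\in\Omega}\langle x|\otimes\mathbf U_xB,\qquad G_B=V_B^\dagger V_B .
$$

Since $\|V_B\|_2=\|B\|_2$, we have

$$
\|G_B-G_{B'}\|_1\leq2\|B-B'\|_2\qquad\text{if }\|B\|_2,\|B'\|_2\leq1. \tag{A1}
$$

From now on $B=(\sigma^{\otimes M})^{1/2}$, $V=V_B$ and $G=G_B$. Let $I_Q$ project onto the points of the cube $Q$. Put $\mathcal PG=\sum_QI_QGI_Q$ and $\zeta=\|G-\mathcal PG\|_1$.

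The operator $V'=\sum_Q|Q\rangle\otimes VI_Q$ satisfies $V'^\dagger V'=\mathcal PG$. By Uhlmann's theorem and the Fuchs–van de Graaf inequality, there is an isometry $W$, from the $M$ copies to the copies with a cube register, such that

$$
|\operatorname{Tr}V'^\dagger WV|=F(G,\mathcal PG)\geq1-\zeta/2 .
$$

Apply $W$ and measure the cube register. For uniform $x\in\Omega$, the probability of finding the right cube is $\sum_Q\|\langle Q|WVI_Q\|_2^2$. By Cauchy–Schwarz, this is at least $|\operatorname{Tr}V'^\dagger WV|^2\geq1-\zeta$. We now show that $\mathbb E\zeta$ is exponentially small.

**Step 2: decomposition.** Define

$$
\chi(u)=2\Big(1-\frac{|u|}{2w}\Big)_+-\Big(1-\frac{|u|}{w}\Big)_+ .
$$

This function takes values in $[0,1]$, equals one on $[-w,w]$, and vanishes outside $[-2w,2w]$. For a set $\mathcal F$ of unordered pairs of distinct levels, put

$$
\mu_{\mathcal F}(z)=\prod_{\{\alpha,\beta\}\in\mathcal F}\chi\big((g_\alpha-g_\beta)\cdot z\big)\prod_{\{\alpha,\beta\}\notin\mathcal F}\Big[1-\chi\big((g_\alpha-g_\beta)\cdot z\big)\Big].
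$$

These functions sum to one. Let $\mu_{\mathcal F}\circ G$ be obtained by multiplying the $(x,y)$ block of $G$ by $\mu_{\mathcal F}(y-x)$.

The triangle function $(1-|u|)_+$ is the Fourier transform of a probability density. Multiplying the blocks by a triangle function of $v\cdot(y-x)$, for any vector $v$, is therefore an average of unitary conjugations. It follows that $\mu_{\mathcal F}\circ$ increases trace norms by at most the constant factor $4^{\binom m2}$.

Let $\pi$ be the partition into connected components of the graph $\mathcal F$, and let $k=k_\pi$. Among the differences indexed by $\mathcal F$, some $q-k$ are linearly independent, uniformly for $g$ near $g^0$.

If $k=0$, this implies $\mu_{\mathcal F}(z)=0$ for $|z|>A_0w$, with a suitable constant $A_0$. Such a term does not connect different cubes, so it contributes nothing to $G-\mathcal PG$. Hence

$$
\zeta\leq2\sum_{\mathcal F:\,k>0}\|\mu_{\mathcal F}\circ G\|_1 . \tag{A2}
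$$

If $k>0$, let $\mathcal Z$ be the set of $z\in a\mathbb Z^q\cap[-4,4]^q$ with $\mu_{\mathcal F}(z)\neq0$. It lies within distance $O(w)$ of a $k$-dimensional subspace. Since $a\leq w$,

$$
|\mathcal Z|\leq Aa^{-q}w^{q-k}\leq Ae^{M(k\gamma+3q\nu)}. \tag{A3}
$$

Moreover, $|(g_\alpha-g_\beta)\cdot z|>w$ whenever $z\in\mathcal Z$ and $\alpha\not\sim\beta$.

**Step 3: typical projectors.** Fix a term of (A2). Let $\Pi$ project onto the eigenvalues of $\sigma^{\otimes M}$ that are at least $e^{-M(S(\sigma)+\nu)}$. Its rank is at most $e^{M(S(\sigma)+\nu)}$. Let $\Pi_\pi$ project onto the eigenvalues of $(\Delta_\pi\sigma)^{\otimes M}$ that are at most $e^{-M(S(\Delta_\pi\sigma)-\nu)}$. This projector is block diagonal, so it has the same weight in $\sigma^{\otimes M}$ as in $(\Delta_\pi\sigma)^{\otimes M}$.

For any distribution $p$ on $d$ points, the nonnegative random variable $-\log p_i$ has exponential moment $\sum_i\sqrt{p_i}\leq\sqrt d$ at parameter $1/2$. The Chernoff bound thus shows that each projector has weight at least $1-e^{-c_1M}$, where $c_1>0$ depends only on $d$ and $\nu$. Hence $B'=\Pi_\pi B\Pi$ satisfies

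$$
\|B-B'\|_2\leq2e^{-c_1M/2}. \tag{A4}
$$

Put $\tau=B'B'^\dagger$ and $\bar\tau=\Delta_\pi^{\otimes M}\tau$. From $\tau\leq\Pi_\pi\sigma^{\otimes M}\Pi_\pi$ we obtain $\bar\tau\leq\Pi_\pi(\Delta_\pi\sigma)^{\otimes M}\Pi_\pi$. Since $\operatorname{Tr}\bar\tau\leq1$,

$$
\|\bar\tau\|_2^2\leq e^{-M(S(\Delta_\pi\sigma)-\nu)}. \tag{A5}
$$

**Step 4: averaging over the times.** Write $P_{\boldsymbol\alpha}=\bigotimes_jP_{\alpha_j}$. Then

$$
\operatorname{Tr}(\tau\mathbf U_z\tau\mathbf U_z^\dagger)=\sum_{\boldsymbol\alpha,\boldsymbol\beta}\|P_{\boldsymbol\alpha}\tau P_{\boldsymbol\beta}\|_2^2\prod_je^{-is_j(g_{\alpha_j}-g_{\beta_j})\cdot z}.
$$

For $z\in\mathcal Z$, the mean of the $j$th factor has modulus at most $\mathbf 1[\alpha_j\sim\beta_j]+\eta$, where $\eta=2/(Tw)=2e^{-\nu M}$. Expanding the product bounds the mean of the trace by

$$
\sum_{J\subseteq\{1,\dots,M\}}\eta^{|J|}\|\tau_J\|_2^2,
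$$

where $\tau_J$ is $\tau$ with $\Delta_\pi$ applied to the copies outside $J$.

The pinching inequality gives $\tau_J\leq m^{|J|}\bar\tau$. Thus $\|\tau_J\|_2^2\leq m^{|J|}\operatorname{Tr}\tau_J\bar\tau=m^{|J|}\|\bar\tau\|_2^2$, and

$$
\mathbb E\operatorname{Tr}(\tau\mathbf U_z\tau\mathbf U_z^\dagger)\leq(1+m\eta)^M\|\bar\tau\|_2^2\leq2\|\bar\tau\|_2^2 . \tag{A6}
$$

The matrix $\mu_{\mathcal F}\circ G_{B'}$ has rank at most $|\Omega|\operatorname{Tr}\Pi$. Its squared Hilbert–Schmidt norm is at most $|\Omega|^{-1}\sum_{z\in\mathcal Z}\operatorname{Tr}(\tau\mathbf U_z\tau\mathbf U_z^\dagger)$. Its squared trace norm is at most the product of these two bounds. By (A3), (A5) and (A6),

$$
\mathbb E\|\mu_{\mathcal F}\circ G_{B'}\|_1^2\leq A\,e^{-M[C_\pi(\sigma)-k\gamma-(3q+2)\nu]}\leq Ae^{-\nu M}.
$$

The last step uses $C_\pi(\sigma)-k\gamma\geq\gamma'-\gamma=(3q+3)\nu$. Together with (A1), (A2) and (A4), this gives $\mathbb E\zeta\leq Ae^{-c_2M}$ for some $c_2>0$. Fix times for which $\zeta$ is at most its mean.

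**Step 5: arbitrary $x$.** Given $x\in[-1,1]^q$, choose a grid point $x'\in[-1,1]^q$ within distance $a$. Then $\|\mathbf U_x-\mathbf U_{x'}\|\leq AMTa=AMe^{-\nu M}$.

The decoder draws $y$ uniformly from $a\mathbb Z^q\cap[-1,1]^q$, applies $\mathbf U_y$, and performs the measurement of Step 1. It returns the centre of the observed cube minus $y$.

The point $x'+y$ misses $\Omega$ with probability $O(w/b)$, and takes each value with probability at most $A/|\Omega|$. The decoder therefore finds the cube of $x'+y$ except with probability $A(\zeta+Me^{-\nu M})$. When it does, its error is at most $b/2+a\leq b$. Taking $c$ small and $M_0$ large proves the lemma. ∎

## Appendix B. Details of the level geometry

**Proof of Lemma 2.** We follow the monodromy argument behind the uniform position principle [22]. Take a diagonal member of the family,

$$
H_*=\sum_ib_iZ_i+\sum_{\langle ij\rangle}J_{ij}Z_iZ_j,
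$$

with algebraically independent real coefficients. Its levels are distinct and are labelled by strings $s\in\{\pm1\}^n$. Thus $m=d$, and varying the $b_i$ shows that $q\geq n$.

The complex couplings with simple spectrum form the complement of an algebraic hypersurface, which is connected. The eigenvalues continue analytically along paths in this set. Loops based at $H_*$ induce a group of permutations of the strings.

On the complex line $H_*+zX_i$, the eigenvalues are

$$
R_i(s)+s_if_i(s)\sqrt{1+z^2/f_i(s)^2},\qquad f_i(s)=b_i+\sum_{j\text{ adjacent to }i}J_{ij}s_j, \tag{B1}
$$

where $R_i$ does not depend on $s_i$. Different configurations of the neighbours of $i$ give different values of $f_i^2$, and hence different branch points. The line has only finitely many points with degenerate spectrum. A loop that avoids them and encircles just one branch point flips $s_i$ precisely when the neighbours are in the corresponding configuration.

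Products of these loops flip a bit conditionally on any Boolean function of its neighbours. They include NOT on every site and CNOT along every edge. They therefore include swaps along edges and, by connectedness, all permutations of the sites. Some site has at least two neighbours, so we obtain one Toffoli gate, and hence all of them. NOT, CNOT and Toffoli gates generate every even permutation of $n$-bit strings without ancillas [23].

For a set of pairs of levels, consider the generic rank of the vectors $\nabla E_\alpha-\nabla E_\beta$. Analytic continuation preserves this rank, since it preserves the identical vanishing of minors. At a regular real point, the actual rank equals the generic one. These ranks are therefore invariant under all even permutations of the levels, at every regular point.

Some $q+1$ gradients are affinely independent, by the definition of $q$. By invariance, any $q+1$ are.

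Now let $r=r_\pi<q$. Choose $r$ pairs inside blocks whose gradient differences are linearly independent. They involve a set $\mathcal B$ of at most $2r$ levels. Suppose that a level $\alpha\notin\mathcal B$ shares a block with some $\beta\neq\alpha$. Adding the pair $\{\alpha,\beta\}$ does not increase the rank.

At least $d-2r-1\geq q+1\geq3$ levels lie outside $\mathcal B\cup\{\beta\}$. Three-cycles among them move $\alpha$ to any other while fixing $\mathcal B\cup\{\beta\}$. All their gradients therefore lie in one affine space of dimension $r<q$, which is a contradiction. So every level in a nontrivial block belongs to $\mathcal B$. ∎

**Rigidity of (7).** Conjugation by $Z_i$ reverses the sign of $a_i$. Near $H_*$, the levels are thus analytic functions of $(a_i^2,b_i,J_{ij})$. By (B1), their derivatives in these variables at $H_*$ are

$$
\frac{s_i}{2f_i(s)},\qquad s_i,\qquad s_is_j .
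$$

We show that these functions of $s$, together with the constant function, are linearly independent.

Let $\mathcal N_i$ consist of $i$ and its neighbours. On our lattices, these sets are distinct and all have size $2D+1\geq3$. The function $s_i/f_i$ depends only on the spins in $\mathcal N_i$. Its Fourier coefficient on $\prod_{j\in\mathcal N_i}s_j$ is proportional to

$$
\sum_{\tau\in\{\pm1\}^{2D}}\frac{\prod_j\tau_j}{b_i+\sum_jJ_{ij}\tau_j}.
$$

This rational function has distinct poles in $b_i$, so it is nonzero at algebraically independent values. None of the other functions contains that monomial. In any linear relation, the coefficients of the $s_i/f_i$ must therefore vanish, and the remaining functions are distinct monomials.

The gaps thus have a Jacobian of rank $l$ in these variables near $H_*$. When all $a_i$ are small and nonzero, the same holds in the original variables. Hence $q=l$. ∎

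## Appendix C. Details of the bound for fixed measurements

To prove Proposition 4 we may assume $N=O(\Lambda)$. Use the frozen model at an interior point of $K$, with $\theta$ uniform in a cube of side $\Lambda^{-2}$. An answer independent of $\theta$ is correct with probability $O((\Lambda^2\varepsilon)^q)$. By data processing onto the success event, the outcomes must have mutual information at least $(1-\delta-o(1))q\Lambda$ with $\theta$.

The outcomes are independent given $\theta$. Their information is therefore at most that of the shots with $t\leq\Lambda^3$ taken together, plus the sum of the informations of the remaining shots.

For the first group, round $\theta$ to a grid of spacing $\Lambda^{-6}$. The joint state changes by $O(\Lambda^{-2})$ in trace norm, in dimension at most $d^N$. By Fannes' inequality and the Holevo bound, this group carries information $O(\log\Lambda)$.

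Now consider a shot with $t>\Lambda^3$ and measurement operators $O_y$. Its outcome probabilities are

$$
\mathsf P(y|\theta)=\sum_{\alpha,\beta}(O_y)_{\beta\alpha}\,\rho_{\alpha\beta}\,e^{-i(e_\alpha-e_\beta)t}.
$$

Put $w_\alpha=(O_y)_{\alpha\alpha}\rho_{\alpha\alpha}$ and $\mathsf Q(y)=\sum_\alpha w_\alpha$, which is a probability distribution. By positivity, the $(\alpha,\beta)$ term has modulus at most $\sqrt{w_\alpha w_\beta}$.

By Lemma 2, any four level gradients are affinely independent. The frequency $e_\alpha-e_\beta-e_{\alpha'}+e_{\beta'}$ therefore has nonzero gradient at $\theta_0$, unless $(\alpha,\alpha')=(\beta,\beta')$ or $(\alpha,\beta)=(\alpha',\beta')$. In every other case, one integration by parts bounds the mean of the corresponding phase by $A\Lambda^2/t=o(1)$. Thus

$$
\mathbb E\,\mathsf P(y|\theta)^2\leq\mathsf Q(y)^2+\sum_{\alpha\neq\beta}w_\alpha w_\beta+o(1)\,\mathsf Q(y)^2\leq(2+o(1))\,\mathsf Q(y)^2,
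$$

uniformly in the time and the measurement. By Jensen's inequality, the information in this shot is at most

$$
\log\sum_y\frac{\mathbb E\,\mathsf P(y|\theta)^2}{\mathsf Q(y)}\leq\log2+o(1).
$$

Summing over the shots gives $(1-\delta-o(1))q\Lambda\leq N(\log2+o(1))+O(\log\Lambda)$, which proves the proposition. ∎
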